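\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\title{Overcoming the Curse of Dimensionality in Reinforcement Learning\\ with a Generic Low-Rank $Q^*$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank reinforcement learning exploits the low rank of the optimal action-value function $Q^*$ without knowing its latent factors. The guarantees for this model have two limitations: they require at least $|S|+|A|$ samples, and under low rank of $Q^*$ alone they grow exponentially in the horizon $H$. We remove both limitations for generic instances. Write a state-action pair as $p$ coordinates whose alphabet sizes sum to $n$, and suppose that $Q^*$ is incoherent and has rank at most $d$ across each of the $p-1$ cuts. The matrix model is the case $p=2$, $n=|S|+|A|$, while binary coordinates give $n=2\log_2(|S||A|)$. We first show that $2^{\Omega(\min\{p,H\})}$ calls to a generative model are necessary in the worst case. We then take any such MDP, with arbitrary dynamics and optimal values bounded away from zero, and multiply its latent action factors by random numbers within an inverse-polynomial distance of one. For the resulting MDP, a policy that is $\eps$-optimal at every state can be learned from $n^{1+\beta}\poly(p,d,H)/\eps^2$ samples, for any fixed $\beta>0$. This is almost linear in $|S|+|A|$ for matrices and polylogarithmic in $|S||A|$ for binary coordinates. No suboptimality gap, coverage condition, or bound on the condition number is needed, and the running time is polynomial in the sample size and $|A|$. If the low rank of $Q^*$ survives small changes in the prices of the actions, the learner can supply the randomness itself, and a polylogarithmic bound holds for every instance.
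\end{abstract}

\section{Introduction}

A reinforcement learning (RL) algorithm must find a good policy for a Markov decision process (MDP) from sampled rewards and transitions. For a general MDP with state space $S$ and action space $A$, the number of samples it needs is proportional to $|S||A|$, even with a simulator \cite{azar}. In most applications a state is a list of variables, such as inventory levels or joint angles, and an action is often a list as well. Both $|S|$ and $|A|$ are then exponential in the number of variables.

The optimal action-value function $Q^*$ determines an optimal policy, and it can be much simpler than the MDP itself. When it is a linear combination of known features, one can try to learn only the coefficients. Good features are seldom known in advance, which motivates structure that the learner can discover from samples.

\head{MDPs with Low Rank Structures.}
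Shah, Song, Xu and Yang \cite{shah} proposed to assume that the $|S|$-by-$|A|$ matrix $Q^*$ has low rank. Their sample complexity scales with $|S|+|A|$. However, every use of matrix estimation multiplies the error inherited from later steps, so the bound is exponential in the horizon $H$. Sam, Chen and Yu \cite{sam} showed that this growth is unavoidable for a learner that may not query certain entries. They obtained polynomial dependence on $H$ under any one of three further assumptions: a uniform suboptimality gap, low rank of $Q^\pi$ for all near-optimal policies $\pi$, or a low-rank transition kernel and reward.

Two questions remain. Is the exponential growth typical of MDPs in which only $Q^*$ has low rank, or is it confined to exceptional ones? And can latent low rank bring the sample complexity below $|S|+|A|$, which is still exponential in the number of variables?

We study both questions in one model. List the $p$ state and action variables in a known order. Cutting the list at any position turns $Q^*$ into a matrix, and we assume that each of these matrices has rank at most $d$. This is the tensor-train model \cite{oseledets}, which has been used numerically in stochastic control \cite{gorodetsky}. The relevant size parameter is the sum $n$ of the alphabet sizes of the variables. With one state variable and one action variable, the model is exactly that of \cite{shah,sam} and $n=|S|+|A|$.

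\head{Our Contributions.}
We show that the long horizon barrier is real but fragile. In the worst case, exponentially many samples are needed even when the learner may query every entry (Theorem~\ref{thm:lb}). After a small random perturbation of the latent factors, which preserves the rank and leaves the dynamics untouched, the sample complexity is almost linear in $n$ and polynomial in $p$, $d$ and $H$ (Theorem~\ref{thm:smooth}). For matrices, this comes within a factor $(|S|+|A|)^{o(1)}$ of the scaling sought in \cite{sam}, under the weakest of its rank assumptions. For binary variables, it is exponentially smaller than $|S|+|A|$.

The reason is that an estimation error hurts a greedy policy only when two actions are nearly tied. An error can grow repeatedly only along a chain of near-ties at increasing scales, and we bound the probability of such chains with a single potential function.

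We also give guarantees for individual MDPs. If the low rank of $Q^*$ is stable under small action prices, the learner can break near-ties by drawing the prices itself (Theorem~\ref{thm:stable}). The guarantees of \cite{sam} under a gap or low-rank $Q^\pi$ extend to tensors, with no condition number (Theorem~\ref{thm:classical}). Finally, incoherence can be exchanged for a coverage condition (Theorem~\ref{thm:cover}). Table~\ref{tbl} collects the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
MDP Assumptions & Sample Complexity\\
\hline
Low-rank $Q^*$, worst case (Theorem~\ref{thm:lb}) & $2^{\Omega(p\wedge H)}$\\
Low-rank $Q^*$, $\sigma$-smooth instance (Theorem~\ref{thm:smooth}) & $n^{1+\beta}\poly(p,d,\mu,H)/(\eps\wedge\sigma)^2$\\
Low-rank $Q^*$, stable under prices up to $\rho$ (Theorem~\ref{thm:stable}) & $\poly(n,d,\mu,H)/(\eps\wedge\rho)^2$\\
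Low-rank $Q^*$ \& gap $\Delta_{\min}$ (Theorem~\ref{thm:classical}) & $\tilde O(np^2\mu^4d^4H^4/\Delta_{\min}^2)$\\
Low-rank $Q^\pi$ for $\eps$-optimal $\pi$ (Theorem~\ref{thm:classical}) & $\tilde O(np^2\mu^4d^4H^6/\eps^2)$\\
\hline
Low-rank matrix $Q^*$ \& known anchors \cite{shah} & $\tilde O((|S|+|A|)\poly(d)\exp(H)/\eps^2)$\\
Low-rank matrix $Q^*$ \& gap $\Delta_{\min}$ \cite{sam} & $\tilde O((|S|+|A|)\kappa^2\mu^3d^3H^4/\Delta_{\min}^2)$\\
Low-rank matrix $Q^\pi$ for $\eps$-optimal $\pi$ \cite{sam} & $\tilde O((|S|+|A|)\kappa^2\mu^3d^3H^6/\eps^2)$\\
\hline
\end{tabular}
\caption{New bounds (top) and leading terms of earlier bounds as reported in \cite{sam} (bottom), at constant confidence. Here $\mu$ is the incoherence, $\kappa$ is the condition number, and $\beta>0$ is any fixed constant. For matrices $n=|S|+|A|$, and for binary variables $n=2p=2\log_2(|S||A|)$.}
\label{tbl}
\end{table}

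\section{Related Work}

\head{Low Rank Structure with respect to States and Actions.}
The closest works are \cite{shah,sam}. The outer loop of our algorithm is the Monte Carlo policy iteration LR-MCPI of \cite{sam}, and the proof of Theorem~\ref{thm:classical} follows their induction. Stojanovic, Jedra and Proutiere \cite{stojanovic} replace incoherence by spikiness when every policy has a low-rank $Q^\pi$. They ask whether the dependence on the condition number can be avoided, and our estimator avoids it under incoherence. Low-rank tensor models of value functions are developed in \cite{gorodetsky,rozada}. We are not aware of an earlier guarantee for such models that is polynomial in both the number of variables and the horizon under arbitrary dynamics.

\head{Linear and General Function Approximation.}
With known linear features and a generative model, realizability of $Q^*$ suffices given a gap \cite{du}, but not in general \cite{weisz}. Our lower bound adapts the construction of \cite{weisz}. For general function classes, realizability of $Q^*$ suffices statistically under coverage conditions \cite{xie,mhammedi}, through algorithms that search over the class. Algorithms for low-rank MDPs with unknown features usually rely on optimization oracles \cite{flambe}; sparse linear MDPs are an exception \cite{gmr}.

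\head{Margins and Smoothed Analysis.}
It is known that a greedy policy loses much less than its estimation error when near-ties are rare \cite{farahmand,hu}. Randomized rounding is used as a substitute for a gap in \cite{mhammedi}. Our main theorem is a smoothed analysis in the sense of Spielman and Teng \cite{spielman}. Random weights that isolate an optimum go back to \cite{mvv,beier}, and the shift argument for exponential variables is from \cite{kalai}. The new ingredients are the potential function of Lemma~\ref{lem:bias} and an isolation lemma along stochastic optimal trajectories (Lemma~\ref{lem:isolation}).

\head{Tensor Estimation.}
Exact queries determine a low-rank tensor train through automata learning \cite{beimel} or cross approximation \cite{ttcross}. The entrywise error bound for cross approximation in \cite{savostyanov} has an amplification factor that is quasi-polynomial in the rank and the order. The idea of predicting an entry by solving one linear program for a whole chain of bounded coefficient vectors is due to Golowich, Liu and Shetty \cite{gls}, building on Liu and Moitra \cite{liu}. Lemma~\ref{lem:amp} is a nonadaptive, entrywise version of that idea.

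\section{Preliminaries}

We work with a finite-horizon MDP $(S,A,P,R,H)$ with $|A|\ge2$. At step $h\in[H]$, action $a$ in state $s$ yields a reward drawn from $R_h(s,a)$, with mean $r_h(s,a)$, and a next state drawn from $P_h(\cdot|s,a)$. Rewards lie in $[-1,2]$, which leaves room to perturb rewards in $[0,1]$. Let $[P_hV](s,a)=\E_{s'\sim P_h(\cdot|s,a)}V(s')$. The value functions of a policy $\pi$ and the optimal value functions satisfy
\[
Q^\pi_h=r_h+P_hV^\pi_{h+1},\quad V^\pi_h(s)=\E_{a\sim\pi_h(s)}Q^\pi_h(s,a),\quad
Q^*_h=r_h+P_hV^*_{h+1},\quad V^*_h(s)=\max_aQ^*_h(s,a),
\]
with zero values at step $H+1$. Write $\Delta_h(s,a)=V^*_h(s)-Q^*_h(s,a)$. A policy is $\eps$-optimal if $V^*_h(s)-V^\pi_h(s)\le\eps$ for all $s$ and $h$. An action-value function $Q$ is $\eps$-optimal if $\|Q_h-Q_h^*\|_\infty\le\eps$ for all $h$. The learner has a generative model, which returns an independent reward and next state for any requested $(s,a,h)$. Each call counts as one sample.

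We identify $S\times A$ with $X=X_1\times\dots\times X_p$, where $p\ge2$ and each coordinate belongs either to the state or to the action. The order is known, and the two kinds may be interleaved. Let $n=\sum_k|X_k|$. For $T:X\to\R$ and $k\in[p-1]$, the $k$th \emph{unfolding} of $T$ is the matrix $T(x_{\le k},x_{>k})$, whose rows are indexed by prefixes and whose columns are indexed by suffixes.

\begin{definition}[Rank and Incoherence]
A tensor $T$ has \emph{rank at most $d$} if all its unfoldings do. It is \emph{$(d,\mu)$-regular}, for $\mu\ge1$, if in addition every vector $f$ in the column space or row space of an unfolding satisfies $\max f^2\le\mu d\avg f^2$.
\end{definition}

For a matrix of rank $d$, this is the usual $\mu$-incoherence of the singular vectors.

\head{Notation.}
We write $\avg$ for the average over all entries, $a\wedge b=\min(a,b)$, and $e_1$ for the first standard basis vector. Logarithms are natural, $\tilde O$ hides logarithmic factors, and $\eps,\delta\in(0,1)$. Ties are always broken by a fixed rule.

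\section{Information Theoretic Lower Bound}

We begin by showing that regularity of $Q^*$ does not suffice for every MDP. Let $A=\F_2^q$ and $S=\F_2^q\times\F_2^q$. Write $s=(u,y)$, and order the $p=3q$ bits as $u_1,y_1,a_1,u_2,y_2,a_2,\dots$. By Hoeffding's inequality and a union bound, there are $D=288(q+1)$ vectors $v_1,\dots,v_D\in\F_2^q$ such that
\[
\varphi(z)=\frac1D\sum_{i=1}^D(-1)^{\langle v_i,z\rangle}
\quad\text{satisfies}\quad \varphi(0)=1,\qquad |\varphi(z)|\le\frac1{12}\ \text{ for } z\ne0 .
\]
Define $\theta_h=2^{-h-2}$ and
\[
\omega(s,a)=2+12\,\varphi(u+a)\,\one\{\langle y,u+a\rangle=1\}\in[1,3].
\]
The MDPs are indexed by a hidden action $a^\circ$. From $(s,a)$ the next state is $(a,y')$, where $y'$ is drawn uniformly with probability $\omega(s,a)/3$ and is zero otherwise. At steps $h<H$ the reward is $\theta_h\omega(s,a)\one\{a=a^\circ\}$. At step $H$ it is Bernoulli with mean $\frac12+\theta_H\omega(s,a)\varphi(a+a^\circ)$.

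\begin{lemma}\label{lem:Qlb}
There are constants $c_h\ge\frac12$ such that $Q^*_h(s,a)=c_h+\theta_h\,\omega(s,a)\,\varphi(a+a^\circ)$. Each $Q_h^*$ is $(d,\mu)$-regular with $d=O(q^2)$ and $\mu=O(q^4)$.
\end{lemma}

The proof is in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb}
A learner that returns a $1/32$-optimal policy with probability at least $0.9$ on each of these MDPs must make $\Omega(2^{q\wedge H})$ calls to the generative model.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Qlb}, $\Delta_1(s,a)\ge\frac34\theta_1=\frac3{32}$ for $a\ne a^\circ$. A $1/32$-optimal policy therefore plays $a^\circ$ with probability at least $2/3$ at step $1$. Call the most likely first action of the returned policy in state $(0,0)$ the learner's guess.

Consider a reference simulator with the same transitions, zero rewards before step $H$, and fair coins at step $H$. It does not depend on $a^\circ$. On a query with $a\neq a^\circ$, its answer is within total variation distance $\theta_H/4$ of the true answer. Couple the two runs of a learner that makes at most $N$ calls. The probability of a correct guess is at most $N\theta_H/4$ plus the probability that the reference run queries or guesses $a^\circ$. Averaging over $a^\circ$ gives $0.9\le N2^{-H-4}+(N+1)2^{-q}$.
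\end{proof}

In this example, the actions at step $h$ are tied up to about $2^{-h}$ in every state. Each near-tie hides a slightly larger one at the preceding step. The next section describes settings in which such a chain is unlikely.

\section{Assumptions}

Our basic assumption concerns only the optimal action-value function.

\begin{assumption}[Low-rank $Q^*_h$]\label{asm:q}
$Q^*_h$ is $(d,\mu)$-regular for every $h\in[H]$.
\end{assumption}

For a fixed kernel $P$, mean rewards and optimal action-value functions determine each other through $r_h=Q^*_h-P_hV^*_{h+1}$. We can thus specify a random instance by giving the distribution of $Q^*$. Define the margin of an action by
\[
g_h(s,a)=Q^*_h(s,a)-\max_{a'\ne a}Q^*_h(s,a').
\]

\begin{assumption}[$\sigma$-smooth Instance]\label{asm:smooth}
The kernel $P$ is arbitrary and nonrandom. The tensors $Q^*_1,\dots,Q^*_H$ are random and independent, and $R_h$ is determined by $(Q^*_h,Q^*_{h+1})$. For each $(h,s)$ there are weights $w(a)\ge0$ with $\sum_aw(a)\le1$ such that
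\[
\Pr\big(|g_h(s,a)|\le t\big)\le w(a)\,t/\sigma\qquad\text{for all } a\in A \text{ and } 0<t\le\sigma .
\]
\end{assumption}

The instance is drawn once, before learning starts. The following proposition shows that Assumption~\ref{asm:smooth} holds after a small perturbation that stays within the low-rank class.

\begin{proposition}\label{prop:perturb}
Take any MDP with rewards in $[0,1]$ whose optimal action-value functions $Q^0_h$ are $(d,\mu)$-regular and whose optimal values are at least $v>0$. Let $0<\rho\le1$. For each step $h$, action coordinate $k$ and symbol $c\in X_k$, independently draw an exponential variable $\xi_{h,k}(c)$ of mean $\rho/(2pH\log 2n)$, conditioned to be at most $\rho/(2pH)$. Keep the kernel, and shift the rewards so that
\[
Q^*_h(s,a)=Q^0_h(s,a)\textstyle\prod_k e^{\xi_{h,k}(a_k)} .
\]
Then every reward is shifted by at most $\rho$, every $Q^*_h$ is $(d,3\mu)$-regular, and Assumption~\ref{asm:smooth} holds with $\sigma=v\rho/(24p^2H\log2n)$.
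\end{proposition}

See Appendix~\ref{app:perturb} for the proof. The perturbation does not create a useful uniform gap, since the smallest gap over all states can be of order $\sigma/|S|$.

The next assumption involves no randomness. A \emph{price vector} $\xi$ assigns a number $\xi_{h,k}(c)$ to each step, action coordinate and symbol. Let $\xi_h(a)=\sum_k\xi_{h,k}(a_k)$, and let $V^\xi$ be the optimal value function for the mean rewards $r_h(s,a)+\xi_h(a)$.

\begin{assumption}[Low Rank is Stable under Prices]\label{asm:stable}
For every price vector with entries in $[0,\rho]$ and every $h$, the tensor $r_h+P_hV^\xi_{h+1}$ is $(d,\mu)$-regular.
\end{assumption}

At $\xi=0$ this is Assumption~\ref{asm:q}. We also consider the tensor versions of two assumptions from \cite{sam}.

\begin{assumption}[Suboptimality Gap]\label{asm:gap}
Every nonzero $\Delta_h(s,a)$ is at least $\Delta_{\min}$.
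\end{assumption}

\begin{assumption}[Low-rank $Q^\pi$ for $\eps$-optimal Policies]\label{asm:pi}
$Q^\pi_h$ is $(d,\mu)$-regular for every $\eps$-optimal policy $\pi$ and every $h$.
\end{assumption}

Our estimator uses a notion of anchors that makes no reference to singular values.

\begin{definition}[Anchors]
Points $x^1,\dots,x^m\in X$ are \emph{$\alpha$-anchors for $T$ at $x$}, where $\alpha\ge1$, if for each $k\in[p-1]$ there are $c,c'\in\R^m$ with $\|c\|_1,\|c'\|_1\le\alpha$ such that
\[
T(x_{\le k},\cdot)=\textstyle\sum_ic_i\,T(x^i_{\le k},\cdot)\qquad\text{and}\qquad T(\cdot,x_{>k})=\sum_jc'_j\,T(\cdot,x^j_{>k}).
\]
\end{definition}

\head{Discussion of Assumptions.}
A sum of $d$ product functions has rank at most $d$ in every order of the variables. This includes decision trees with $d$ leaves. A function computed by a $d$-state automaton that reads the variables in order also has rank at most $d$. On binary variables, any combination of $d$ parity functions is $(d,1)$-regular by the Cauchy--Schwarz inequality. This includes sparse polynomials in $\pm1$ variables and decision trees of logarithmic depth. In each case the factors, the tree, or the parities may be unknown.

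Assumption~\ref{asm:stable} holds when the low rank comes from a state abstraction. For example, let all variables be binary, and let $\phi(s)$ consist of $j$ unknown parities of the state. Suppose that the mean reward and the law of $\phi(s')$ depend only on $(\phi(s),a)$. Then so does $r_h+P_hV^\xi_{h+1}$, which is therefore $(2^j|A|,1)$-regular. The rest of the state may evolve arbitrarily, so neither the kernel nor $Q^\pi$ need have low rank.

\section{Algorithm}

Our algorithm, Tensor Monte Carlo Policy Iteration (T-MCPI), works backwards through the horizon. At each step it evaluates the current policy at a few state-action pairs and extends these values to all pairs. The extension is stored implicitly, and an entry is computed only when it is needed.

\subsection{Formal Algorithm Statement}

{\bf Hyperparameters:} the number of anchors $m$, the coefficient bound $\alpha$, the number of rollouts $N$, and a price vector $\xi$, which is zero unless stated otherwise.

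\medskip\noindent
For $h=H,H-1,\dots,1$, perform round $h$:
\begin{itemize}
\item {\bf Step 1:} Draw $x^1,\dots,x^m$ independently and uniformly from $X$, and let
\[
\Omega_h=\big\{(x^i_{<k},\,c,\,x^j_{>k}) : i,j\in[m],\ k\in[p],\ c\in X_k\big\},\qquad |\Omega_h|\le m^2n .
\]
For each $z\in\Omega_h$, run $N$ trajectories that start from $z$ at step $h$ and then follow $\hat\pi_{h+1},\dots,\hat\pi_H$. Let $\hat Q_h(z)$ be their average return, including the prices of the actions taken after step $h$.
\item {\bf Step 2:} Let $\bar Q_h$ be the extension of $\hat Q_h$ to $X$ defined in Section~\ref{sec:est}.
\item {\bf Step 3:} Let $\hat\pi_h(s)$ maximize $\bar Q_h(s,a)+\xi_h(a)$ over $a\in A$.
\end{itemize}
The output is $(\bar Q,\hat\pi)$. Evaluating it requires no further samples.

\subsection{Tensor Estimation Subroutine}\label{sec:est}

Given observations $\hat T$ and a target $x\in X$, form the $m$-by-$m$ matrices
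\[
M_k(i,j)=\hat T(x^i_{<k},x_k,x^j_{>k})\quad(k\le p),\qquad G_k(i,j)=\hat T(x^i_{\le k},x^j_{>k})\quad(k<p).
\]
Let $\Omega_h(x)\subseteq\Omega_h$ be the set of points used, so that $|\Omega_h(x)|<2pm^2$. With $c_0=e_1$, solve the linear program
\begin{equation}\label{eq:lp}
\min_{c_1,\dots,c_{p-1}\in\R^m}\ \sum_{k=1}^{p-1}\big\|c_{k-1}^\top M_k-c_k^\top G_k\big\|_\infty\quad\text{subject to}\quad\|c_k\|_1\le\alpha\ \text{ for all } k,
\end{equation}
and return $\bar T(x)=c_{p-1}^\top M_pe_1$. The vector $c_k$ expresses the prefix $x_{\le k}$ in terms of the anchor prefixes. Choosing all these vectors together, under a norm bound, makes the errors at different cuts add rather than multiply.

\section{Main Results}

Unless stated otherwise, the parameters are
\begin{equation}\label{eq:par}
\alpha=\sqrt{2\mu d},\quad m=\Big\lceil8\mu d\log\frac{6pdH}{\delta}\Big\rceil,\quad K=4p\alpha^2,\quad \iota=\log\frac{6Hm^2n}{\delta},\quad N=\Big\lceil\frac{8H^2\iota}{\eta^2}\Big\rceil,
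\end{equation}
where the Monte Carlo accuracy $\eta$ depends on the setting. Our main result is the following.

\begin{theorem}\label{thm:smooth}
Suppose that Assumption~\ref{asm:smooth} holds and that Assumption~\ref{asm:q} holds almost surely. Let
\[
\Lambda=10KHpm^2,\qquad \Gamma=\exp\big(4\sqrt{\iota\log\Lambda}\big),\qquad \bar\eps=\eps\wedge\frac{\sigma}{\Lambda^4},\qquad \eta=\frac{\bar\eps}{4KH\sqrt\Gamma}.
\]
With probability at least $1-\delta$ over the instance and the run, T-MCPI returns an $\eps$-optimal policy and action-value function. It uses $\tilde O(n\,\Gamma p^2\mu^4d^4H^6/\bar\eps^2)$ samples. For every fixed $\beta>0$, this is at most
\[
n^{1+\beta}\,\delta^{-\beta}\,\poly(p,d,\mu,H)\big/(\eps\wedge\sigma)^2 ,
\]
where the polynomial depends only on $\beta$.
\end{theorem}

For the perturbed MDP of Proposition~\ref{prop:perturb}, the last bound holds with $v\rho$ in place of $\sigma$. Each action of $\hat\pi$ is computed by solving $|A|$ programs of the form \eqref{eq:lp}. The running time is therefore the sample size times $|A|$ times the cost of a linear program with $O(pm)$ variables and constraints. For binary state variables, it is polylogarithmic in $|S|$.

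The next two theorems apply to every MDP that satisfies their assumptions.

\begin{theorem}\label{thm:stable}
Suppose that Assumption~\ref{asm:stable} holds. Run T-MCPI $O(\log(2/\delta))$ times with independent random prices, using the parameters in Appendix~\ref{app:stable}. With probability at least $1-\delta$, the entrywise median of the outputs $\bar Q$ and its greedy policy are $\eps$-optimal. The number of samples is $\poly(n,d,\mu,H)\log(2/\delta)/(\eps\wedge\rho)^2$.
\end{theorem}

\begin{theorem}\label{thm:classical}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{asm:q} and~\ref{asm:gap}, T-MCPI with $\eta=\Delta_{\min}/(3K)$ returns an optimal policy from $\tilde O(np^2\mu^4d^4H^4/\Delta_{\min}^2)$ samples.
\item[(b)] Under Assumption~\ref{asm:pi}, T-MCPI with $\eta=\eps/(2KH)$ returns an $\eps$-optimal policy and action-value function from $\tilde O(np^2\mu^4d^4H^6/\eps^2)$ samples.
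\end{enumerate}
\end{theorem}

None of these results needs prior knowledge of anchors, because random points serve.

\begin{lemma}\label{lem:anchor}
(a) If $T$ is $(d,\mu)$-regular, then with probability at least $1-2pd\,e^{-m/(8\mu d)}$, $m$ independent uniform points are $\sqrt{2\mu d}$-anchors for $T$ at every $x\in X$.

(b) If $T$ has rank at most $d$ and $x^1,\dots,x^m,x$ are independent draws from any one distribution, then $x^1,\dots,x^m$ are $d$-anchors for $T$ at $x$ with probability at least $1-2pd/m$.
\end{lemma}

\head{Comparison to the Lower Bound in Theorem~\ref{thm:lb}.}
The hard instances satisfy Proposition~\ref{prop:perturb} with $v=1/2$. A random change of inverse-polynomial size in their rewards thus reduces the sample complexity from exponential to polynomial. The learner cannot simulate this change, since the shift in the rewards depends on the unknown $Q^0$. It can simulate prices, but prices may destroy the low rank, which is why Theorem~\ref{thm:stable} needs Assumption~\ref{asm:stable}.

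\subsection{Discussion of Optimality}

A dependence of order $n/\eps^2$ is needed already to estimate the means of $n$ independent Bernoulli arms. Theorem~\ref{thm:classical}(b) matches it up to logarithms, and Theorem~\ref{thm:smooth} does so up to $\Gamma$, which is $n^{o(1)}$ when the other parameters are fixed. When $\eps\le\sigma\delta/n$, the factor $\Gamma$ can be replaced by $\Lambda^8$, which does not depend on $n$ (Appendix~\ref{app:smooth}). The polynomials in $p,d,\mu,H$ have large degree, and we have not tried to optimize them.

Incoherence cannot simply be dropped. For $H=1$, a reward supported on one unknown pair has rank one, and finding that pair takes $\Omega(|S||A|)$ samples. The factor $|A|$ in the running time of Theorems~\ref{thm:stable} and~\ref{thm:classical} cannot be made polylogarithmic unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, the normalized cut function of a graph on $q$ vertices is $(q^2,1)$-regular, so Max-Cut is a one-step instance.

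\subsection{Proof Sketch}

The first step bounds the error of the estimator at $x$ in terms of the few observations that it uses.

\begin{lemma}\label{lem:amp}
Suppose that $x^1,\dots,x^m$ are $\alpha$-anchors for $T$ at $x$, and that every entry of the matrices $M_k$ and $G_k$ is within $\eta'$ of the corresponding entry of $T$. Then $|\bar T(x)-T(x)|\le K\eta'$, where $K=4p\alpha^2$.
\end{lemma}

Rollouts estimate $Q^{\hat\pi}_h$, whereas the low-rank tensor is $Q^*_h$. The difference is the \emph{bias}
\[
b_h=Q^*_h-Q^{\hat\pi}_h=P_h\ell_{h+1},\qquad\text{where}\quad \ell_h=V^*_h-V^{\hat\pi}_h\ge0 .
\]
Call round $h$ \emph{accurate} if
\begin{equation}\label{eq:acc}
|\bar Q_h(x)-Q^*_h(x)|\le K\Big(\eta+\max_{z\in\Omega_h(x)}b_h(z)\Big)\qquad\text{for all } x\in X.
\end{equation}
Under Assumption~\ref{asm:q}, Lemmas~\ref{lem:anchor} and~\ref{lem:amp} show that all rounds are accurate with high probability. Iterating \eqref{eq:acc} in the worst case gives growth like $K^H$. The next lemma shows that this growth is unlikely on a smooth instance. It does not depend on the choice of estimator.

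\begin{lemma}\label{lem:bias}
Suppose that Assumption~\ref{asm:smooth} holds. Run Steps 1--3 with zero prices, nonrandom query sets $\Omega_h$ of size at most $M$, and any fixed estimator in each round. Fix subsets $\Omega_h(x)\subseteq\Omega_h$ of size less than $L$, and a number $K\ge1$. Let $\Lambda=5KHL$ and
\[
\Psi(u)=\exp\Big(-\frac{\log^2(\sigma/u)}{4\log\Lambda}\Big)\quad\text{for }0<u\le\sigma,\qquad\Psi(0)=0 .
\]
Let $0<\eta\le\tau\le\sigma/(4KH\Lambda^4)$. Except on an event of probability at most $2HM\,\Psi(\eta)/\Psi(\tau)$, either some round is not accurate, or both $\hat\pi$ and $\bar Q$ are $4KH\tau$-optimal.
\end{lemma}

\head{Inductive Argument for the Main Theorem.}
Consider a bias of size $u$ in round $h$. It is determined by the later steps, so it is independent of the margins at step $h$. If the greedy action is optimal, the bias passes to the previous step unchanged. Otherwise it may grow to about $Ku$, but this requires a near-tie, which has probability about $Ku/\sigma$. The potential $\Psi$ is chosen to satisfy
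\begin{equation}\label{eq:psi}
\frac u\sigma\,\Psi(\Lambda^2u)=\frac{\Psi(u)}\Lambda ,
\end{equation}
so the rarity of near-ties pays for the growth at every scale. The expected potential then increases by a factor of only $1+1/H$ per step. Since $\Psi$ vanishes at zero faster than any polynomial, a union bound over all queries costs only $n^{o(1)}$ in accuracy.

\head{Sample Complexity Calculation.}
There are $H$ rounds, each with at most $m^2nN$ trajectories of length at most $H$. By \eqref{eq:par}, the total is
\begin{equation}\label{eq:count}
H^2m^2nN=\tilde O\big(n\mu^2d^2H^4/\eta^2\big).
\end{equation}
The stated bounds follow by substituting $\eta$ and $K=8p\mu d$.

\subsection{Extension to Tensors without Incoherence}

If the learner can sample a distribution that covers the next states, low rank is enough without incoherence. This is the pushforward concentrability condition of \cite{xie}. The following guarantee applies, for instance, to arbitrary decision trees and automata.

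\begin{theorem}\label{thm:cover}
Suppose that Assumption~\ref{asm:smooth} holds and that each $Q^*_h$ has rank at most $d$ almost surely. Suppose that the learner can sample a fixed distribution $\nu$ on $S$ with $P_h(\cdot|s,a)\le C\nu$ for all $s,a,h$. Draw the anchors from $\nu\times\mathrm{Unif}(A)$ and use the parameters in Appendix~\ref{app:cover}. Then with probability at least $1-\delta$, T-MCPI returns a policy with
\[
\|Q^*_h-Q^{\hat\pi}_h\|_\infty\le\eps\quad\text{and}\quad\E_{s\sim\nu}\big[V^*_h(s)-V^{\hat\pi}_h(s)\big]\le\eps\qquad\text{for all } h,
\]
using $\poly(n,d,H,C,|A|,1/\sigma,1/\eps,1/\delta)$ samples and time.
\end{theorem}

\section{Conclusion}

Low rank of $Q^*$ does not make every MDP learnable, but it does so after a small random perturbation of the latent factors, whatever the dynamics. The sample complexity is then governed by the total alphabet size of the variables, which can be logarithmic in $|S||A|$. Several questions remain. We do not know whether the factor $\Gamma$ is necessary, or whether the order of the variables can be learned. Our smoothed analysis uses independent perturbations at different steps, so it does not cover a single perturbed $Q^*$ in a discounted MDP. All our algorithms also rely on a generative model.

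\appendix

\section{Extensions}

Lemma~\ref{lem:bias} needs only \eqref{eq:acc}, so Theorem~\ref{thm:smooth} extends to other settings. Assumption~\ref{asm:smooth} is in force throughout this section.

\subsection{Approximately Low-Rank $Q^*$}

Theorem~\ref{thm:smooth} still holds, with $4N$ rollouts, if each $Q^*_h$ is only within $\eta/4$ of a regular tensor $T_h$ in every entry. The Monte Carlo errors are then at most $\eta/2$, so $|\hat Q_h-T_h|\le3\eta/4+b_h$ on $\Omega_h$. Applying Lemma~\ref{lem:amp} to $T_h$ and adding $\eta/4$ gives \eqref{eq:acc}.

\subsection{Continuous State Spaces}

Let the state coordinates range over $[0,1]$, with $\avg$ denoting integration in these coordinates. Let the action alphabets have total size $n_A$. Suppose that each $Q^*_h$ is regular and $L_0$-Lipschitz in each state coordinate. Then for every fixed $\beta>0$, an $\eps$-optimal policy can be learned with probability $1-\delta$ from
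\[
(\eps\wedge\sigma)^{-3-\beta}\,\poly(p,d,\mu,H,L_0,n_A,1/\delta)
\]
samples. The exponent of $\eps$ does not depend on the dimension of the state.

To see this, query the entries of the $G_k$ directly, and round the middle coordinate $x_k$ in $M_k$ to a grid of spacing $\eta/L_0$. Rounding changes an entry by at most $\eta/2$. With Monte Carlo errors at most $\eta/2$, Lemma~\ref{lem:amp} gives \eqref{eq:acc}. The proofs of Lemmas~\ref{lem:anchor}--\ref{lem:bias} do not use finiteness of $S$, and the number of queries per round is $M=O(m^2(p+pL_0/\eta+n_A))$. With $\tau=\bar\eps/(4KH)$, the argument at the end of Appendix~\ref{app:smooth} requires $\log(\tau/\eta)\ge2\sqrt{\log(6HM/\delta)\log\Lambda}$. For $0<\beta'<1$, the right side is at most $\beta'\log(6HM/\delta)+(\log\Lambda)/\beta'$. So $1/\eta$ may be taken to be $\tau^{-1/(1-\beta')}$ times a polynomial, and the sample size is $\tilde O(\eta^{-3})$ times a polynomial. Choose $\beta'$ small enough.

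\subsection{Known Linear Features}

Suppose instead that $Q^*_h$ is linear in fixed, known features of dimension $d$. Let $\Omega_h=\Omega_h(x)$ be a barycentric spanner of the features (Appendix~\ref{app:ref}), and extend $\hat Q_h$ linearly. If the Monte Carlo errors are at most $\eta$, then \eqref{eq:acc} holds with $K=M=d$ and $L=d+1$. Lemma~\ref{lem:bias} gives a sample complexity of $\poly(d,H,1/\delta)/(\eps\wedge\sigma)^2$ for any number of actions. Thus the exponential lower bound of \cite{weisz} does not extend to smooth instances either.

\section{Proof of Lemma~\ref{lem:Qlb}}\label{app:lb}

Let $c_H=\frac12$ and $c_h=c_{h+1}+2\theta_{h+1}$. The formula holds at step $H$ by definition. Suppose that it holds at step $h+1$. The product $\omega(s,a)\varphi(a+a^\circ)$ is at least $1$ at $a=a^\circ$ and at most $1/4$ elsewhere. Hence $V^*_{h+1}(s)=c_{h+1}+\theta_{h+1}\omega(s,a^\circ)$. If $a\ne a^\circ$, a uniform $y'$ satisfies $\langle y',a+a^\circ\rangle=1$ with probability $1/2$. The next state $s'$ from $(s,a)$ therefore satisfies
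\[
\E\,\omega(s',a^\circ)=2+2\,\omega(s,a)\varphi(a+a^\circ)\one\{a\ne a^\circ\}.
\]
Since $2\theta_{h+1}=\theta_h$, this gives the formula at step $h$ for $a\ne a^\circ$. For $a=a^\circ$, the reward supplies the missing term.

For regularity, let $\chi=(-1)^{\langle y,u+a\rangle}$, so that $\omega=2+6\varphi(u+a)(1-\chi)$. Then $Q^*_h=f_0+f_1\chi$, where $f_0,f_1$ lie in the span of $D'=1+D+D^2$ fixed parities of $(u,a)$.

Either side of a cut consists of $j\ge0$ complete triples $(u_i,y_i,a_i)$ and at most two further bits. Take a vector in the column or row space on that side, and fix the further bits. The result has the form $f=f_0+f_1\chi$ on the $j$ triples, with $\chi$ and the parities restricted to those triples. These functions form a space of dimension at most $2D'$, so the rank is at most $8D'$.

By the Cauchy--Schwarz inequality, $\max f_i^2\le D'\avg f_i^2$. When $u\ne a$ on the $j$ triples, $\chi$ averages to zero over $y$. Hence
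\[
\avg f^2\ge\avg\big[\one\{u\ne a\}(f_0^2+f_1^2)\big]\ge(1-2^{-j}D')\avg(f_0^2+f_1^2).
\]
If $2^j\ge2D'$, this gives $\max f^2\le2D'\avg(f_0^2+f_1^2)\le4D'\avg f^2$. Otherwise the domain has $8^j\le8D'^3$ points, and $\max f^2\le8D'^3\avg f^2$. The further bits cost a factor of at most $4$. Thus $Q^*_h$ is $(8D',4D'^2)$-regular. \qed

\section{Proof of Proposition~\ref{prop:perturb}}\label{app:perturb}

The multiplier lies in $[1,e^{\rho/(2H)}]$ and $0\le Q^0_h\le H$. So $Q^*_h-Q^0_h$ lies in $[0,\rho]$, and so does the change in the optimal values. The reward shift is a difference of two numbers in $[0,\rho]$, and it is determined by $(Q_h^*,Q^*_{h+1})$.

Each unfolding is multiplied on both sides by diagonal matrices with entries in $[1,e^{1/2}]$. This preserves its rank and increases $\max f^2/\avg f^2$ by a factor of at most $e<3$. The tensors $Q^*_h$ are independent by construction.

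It remains to bound the probability of a small margin. Fix $h,s,a$ and let $\theta=\rho/(2pH\log2n)$. First suppose that the exponential variables are not conditioned. Define
\[
G=\log Q^*_h(s,a)-\max_{a'\ne a}\log Q^*_h(s,a')\in[-\infty,\infty],\qquad w(a)=\Pr(G>0).
\]
The difference is well defined because $V^*_h(s)\ge v$. The events $\{G>0\}$ are disjoint for different actions, so $\sum_aw(a)\le1$.

Add $u>0$ to each of the variables $\xi_{h,k}(a_k)$. Every other action differs from $a$ in some coordinate, so $G$ increases by at least $u$. The translation multiplies the joint density by at least $e^{-pu/\theta}$. Hence $\Pr(G>y+u)\ge e^{-pu/\theta}\Pr(G>y)$ for all real $y$. Taking $y=-u$ and $y=0$ gives, for $pu\le\theta$,
\[
\Pr(|G|<u)\le\big(e^{pu/\theta}-e^{-pu/\theta}\big)w(a)\le\frac{3pu}{\theta}\,w(a).
\]
Let $0<t\le\sigma=v\theta/(12p)$. If $|g_h(s,a)|\le t$, then $|G|\le-\log(1-t/v)<2t/v$. This event therefore has probability at most $6pt\,w(a)/(v\theta)$.

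Each variable exceeds $\rho/(2pH)$ with probability $1/(2n)$, and step $h$ has at most $n$ variables. Conditioning thus at most doubles any probability, which gives the bound $w(a)t/\sigma$. \qed

\section{Proof of Lemma~\ref{lem:anchor} (Random Sampling of Anchors)}

In both parts we treat the rows of one unfolding. A union bound over the rows and columns of all $p-1$ unfoldings then completes the proof.

(a) Let $f_1,\dots,f_r$, with $r\le d$, be a basis of the column space that is orthonormal for the uniform distribution. For a prefix $z$, let $\phi(z)=(f_1(z),\dots,f_r(z))^\top$. Then $\avg\phi\phi^\top=I$, regularity gives $\|\phi(z)\|_2^2\le\mu d$, and the row $T(z,\cdot)$ is a linear function of $\phi(z)$.

Let $\phi_i=\phi(x^i_{\le k})$ and $\Sigma=\sum_i\phi_i\phi_i^\top$. By the matrix Chernoff bound, $\Sigma\succeq(m/2)I$ except with probability $de^{-m/(8\mu d)}$. On this event, for any $z$ the coefficients $c_i=\phi_i^\top\Sigma^{-1}\phi(z)$ satisfy $\sum_ic_i\phi_i=\phi(z)$ and
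\[
\|c\|_1^2\le m\|c\|_2^2=m\,\phi(z)^\top\Sigma^{-1}\phi(z)\le2\mu d .
\]

(b) The rows indexed by the $m+1$ sampled prefixes have a barycentric spanner of size at most $d$. Every row outside the spanner is a combination of the other rows with coefficients of $\ell_1$ norm at most $d$. So at most $d$ of the $m+1$ indices lack such a representation. By exchangeability, the index of $x$ is among them with probability at most $d/(m+1)$. \qed

\section{Proof of Lemma~\ref{lem:amp} (Entrywise Bounds for Tensor Estimation)}

Let $M^\circ_k$ and $G^\circ_k$ be the matrices formed from $T$ instead of $\hat T$. Let $c^\circ_k$ and $c'_k$ be the anchor coefficients for the row and the column of $x$ at cut $k$, and let $c_0^\circ=e_1$. Both $(c^\circ_{k-1})^\top M^\circ_k$ and $(c^\circ_k)^\top G^\circ_k$ equal the vector $(T(x_{\le k},x^j_{>k}))_{j\in[m]}$. So $(c^\circ_k)$ is feasible for \eqref{eq:lp}, with objective at most $2(p-1)\alpha\eta'$. Replacing the observed matrices by the exact ones changes the objective of a feasible point by at most the same amount. The minimizer $(c_k)$ therefore satisfies
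\begin{equation}\label{eq:res}
\sum_{k=1}^{p-1}\big\|c_{k-1}^\top M^\circ_k-c_k^\top G^\circ_k\big\|_\infty\le4(p-1)\alpha\eta' .
\end{equation}
For $0\le k<p$ define $Z_k=\sum_ic_k(i)\,T(x^i_{\le k},x_{>k})$. Then $Z_0=T(x)$ and $Z_{p-1}=c_{p-1}^\top M^\circ_pe_1$. Expanding the column $T(\cdot,x_{>k})$ in the anchor columns gives
\[
Z_{k-1}-Z_k=\big(c_{k-1}^\top M^\circ_k-c_k^\top G^\circ_k\big)c'_k .
\]
Since $\|c'_k\|_1\le\alpha$, \eqref{eq:res} implies $|T(x)-Z_{p-1}|\le4(p-1)\alpha^2\eta'$. Finally, $|Z_{p-1}-\bar T(x)|\le\alpha\eta'$. \qed

\section{Proofs of Lemma~\ref{lem:bias} and Theorem~\ref{thm:smooth}}\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
\emph{The potential.} Write $y=\log(\sigma/u)$ and $\lambda=\log\Lambda>1$. The function $\Psi=e^{-y^2/(4\lambda)}$ is continuous and increasing on $[0,\sigma]$. Its second derivative is
\[
\Psi''(u)=\frac{\Psi(u)}{u^2}\Big[\Big(\frac y{2\lambda}\Big)^2-\frac y{2\lambda}-\frac1{2\lambda}\Big],
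\]
which is positive for $y\ge4\lambda$. So $\Psi$ is convex on $[0,\sigma\Lambda^{-4}]$. Expanding $(y-2\lambda)^2$ proves \eqref{eq:psi}. Since $5K\le\Lambda^2$, we obtain
\begin{equation}\label{eq:pay}
\frac{5Ku}\sigma\,\Psi(5Ku)\le\frac{5K}{\Lambda}\Psi(u)=\frac{\Psi(u)}{HL}\qquad\text{for }0<u\le\sigma\Lambda^{-4}.
\end{equation}

\emph{The good events.} Let $\cF_h$ be generated by $Q^*_h,\dots,Q^*_H$ and the samples of rounds $h,\dots,H$. Rounds after step $h$ use only the reward distributions $R_{h+1},\dots,R_H$, which are determined by $Q^*_{h+1},\dots,Q^*_H$. Hence $Q^*_h$ is independent of $\cF_{h+1}$. The recursion
\begin{equation}\label{eq:rec}
\ell_h(s)=\Delta_h(s,\hat\pi_h(s))+b_h(s,\hat\pi_h(s)),\qquad b_h=P_h\ell_{h+1},
\end{equation}
shows that $\ell_{h+1}$ and $b_h$ are $\cF_{h+1}$-measurable.

Let $\cE_h\in\cF_h$ be the event that, for every $h'\ge h$, round $h'$ is accurate and $b_{h'}\le\tau$ on $\Omega_{h'}$. The event $\cE_{h+1}$ is certain for $h=H$. On $\cE_h$ we have $\|\bar Q_{h'}-Q^*_{h'}\|_\infty\le2K\tau$ for $h'\ge h$, so each greedy action loses at most $4K\tau$. Thus
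\begin{equation}\label{eq:cap}
\ell_h\le4KH\tau\le\sigma\Lambda^{-4}\qquad\text{on }\cE_h .
\end{equation}
In particular, $\hat\pi$ and $\bar Q$ are $4KH\tau$-optimal on $\cE_1$. Define
\[
\Phi_h=\sup_s\E\big[\one_{\cE_h}\Psi(\ell_h(s))\big],\qquad\Phi_{H+1}=0 .
\]
The kernel is nonrandom, so \eqref{eq:cap} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\E\big[\one_{\cE_{h+1}}\Psi(b_h(x))\big]\le\Phi_{h+1}\qquad\text{for every }x\in X .
\end{equation}

\emph{One step.} Fix $h$ and $s$. For each action $a$, define the $\cF_{h+1}$-measurable variable
\[
u_a=\max\Big\{\eta,\ b_h(s,a),\ \max_{z\in\Omega_h(s,a)}b_h(z)\Big\}.
\]
On $\cE_{h+1}$ we have $u_a\le\sigma\Lambda^{-4}$, and so $5Ku_a\le\sigma$. The maximum involves $\eta$ and at most $L$ values of $b_h$, so \eqref{eq:jensen} gives
\begin{equation}\label{eq:u}
\E\big[\one_{\cE_{h+1}}\Psi(u_a)\big]\le\Psi(\eta)+L\,\Phi_{h+1}.
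\end{equation}
On $\cE_h$, \eqref{eq:acc} gives $|\bar Q_h(s,a)-Q^*_h(s,a)|\le2Ku_a$ for every $a$.

Let $a^*$ maximize $Q^*_h(s,\cdot)$, let $\hat a=\hat\pi_h(s)$, and work on $\cE_h$. If $\hat a=a^*$, then $\ell_h(s)=b_h(s,a^*)$. Otherwise let $a$ be whichever of $\hat a$ and $a^*$ has the larger $u_a$. Since $\hat a$ is greedy, $\Delta_h(s,\hat a)\le4Ku_a$. We also have
\[
g_h(s,\hat a)=-\Delta_h(s,\hat a)\qquad\text{and}\qquad 0\le g_h(s,a^*)\le\Delta_h(s,\hat a).
\]
Hence $|g_h(s,a)|\le5Ku_a$, and \eqref{eq:rec} gives $\ell_h(s)\le5Ku_a$. Combining the two cases,
\[
\one_{\cE_h}\Psi(\ell_h(s))\le\one_{\cE_{h+1}}\sum_{a\in A}\Big[\one\{a=a^*\}\Psi(b_h(s,a))+\one\{|g_h(s,a)|\le5Ku_a\}\Psi(5Ku_a)\Big].
\]
On the right, $a^*$ and $g_h$ are functions of $Q^*_h$, and everything else is $\cF_{h+1}$-measurable. By independence, Assumption~\ref{asm:smooth} and \eqref{eq:pay}, the conditional expectation of the right side given $\cF_{h+1}$ is at most
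\[
\one_{\cE_{h+1}}\sum_{a\in A}\Big[\Pr(a=a^*)\,\Psi(b_h(s,a))+\frac{w(a)}{HL}\,\Psi(u_a)\Big].
\]
Both sets of weights are nonrandom and sum to at most one. By \eqref{eq:jensen} and \eqref{eq:u},
\[
\Phi_h\le\Phi_{h+1}+\frac{\Psi(\eta)+\Phi_{h+1}}{H}.
\]
So $\Phi_h+\Psi(\eta)$ grows by a factor of at most $1+1/H$ per step, and $\Phi_h\le(e-1)\Psi(\eta)\le2\Psi(\eta)$ for all $h$.

\emph{The union bound.} Suppose that all rounds are accurate but $\cE_1$ fails. Then for some $h$ the event $\cE_{h+1}$ holds and $b_h(z)>\tau$ for some $z\in\Omega_h$. By \eqref{eq:jensen} and Markov's inequality, this has probability at most $2\Psi(\eta)/\Psi(\tau)$ for each of the at most $HM$ pairs $(h,z)$.
\end{proof}

We record two bounds that are used in the remaining proofs. Suppose that the prices $\xi_h(a)$ lie in $[0,1]$. Then returns lie in an interval of length $4H$. By Hoeffding's inequality and \eqref{eq:par}, with probability at least $1-\delta/3$, every $\hat Q_h(z)$ is within $\eta$ of its conditional mean. Also, suppose that each round has a regular target tensor that is independent of that round's anchors. By Lemma~\ref{lem:anchor}(a), with probability at least $1-\delta/3$, every round has $\alpha$-anchors for its target at all $x$.

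\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Take $Q^*_h$ as the target in round $h$. On the two events above, $|\hat Q_h-Q^*_h|\le\eta+b_h$ on $\Omega_h$, and Lemma~\ref{lem:amp} shows that all rounds are accurate.

The anchors can be drawn in advance and are independent of the instance. Condition on them, and apply Lemma~\ref{lem:bias} with $M=m^2n$, $L=2pm^2$ and $\tau=\bar\eps/(4KH)$. Let $y=\log(\sigma/\tau)\ge0$ and $\gamma=\log(\tau/\eta)=2\sqrt{\iota\log\Lambda}$. Then
\begin{equation}\label{eq:ratio}
\frac{\Psi(\eta)}{\Psi(\tau)}=\exp\Big(-\frac{2y\gamma+\gamma^2}{4\log\Lambda}\Big)\le e^{-\iota}.
\end{equation}
The exceptional event in the lemma has probability at most $2Hm^2ne^{-\iota}=\delta/3$. Hence $\hat\pi$ and $\bar Q$ are $\bar\eps$-optimal with probability at least $1-\delta$.

The sample count follows from \eqref{eq:count}. For any $\beta'>0$ we have $4\sqrt{\iota\log\Lambda}\le\beta'\iota+(4/\beta')\log\Lambda$, so $\Gamma\le(6Hm^2n/\delta)^{\beta'}\Lambda^{4/\beta'}$. Taking $\beta'=\beta/2$ leaves room to absorb the logarithmic factors, and gives the second bound.
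\end{proof}

If $\eps\le\sigma\delta/n$, then $y\ge\log(n/\delta)$ and $y\ge4\log\Lambda\ge\log(6Hm^2)$, so $\iota\le2y$. In this case \eqref{eq:ratio} also holds with $\gamma=4\log\Lambda$, which corresponds to $\Gamma=\Lambda^8$.

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Under random prices, the states that the optimal policy visits depend on the prices at later steps. The independence used in Lemma~\ref{lem:bias} is then lost, and we replace it by a second-difference argument.

Let $Q^\xi_h=r_h+\xi_h+P_hV^\xi_{h+1}$, and let $\pi^\xi$ be its greedy policy. Call an action \emph{$t$-good} at $(h,s)$ if $Q^\xi_h(s,a)\ge V^\xi_h(s)-t$. Call $(h,s)$ \emph{tied} if it has more than one $t$-good action. Start from $z\in X$ at step $h$ and follow $\pi^\xi$. Let $\zeta(h,z)$ be the probability of meeting a tied state after step $h$.

\begin{lemma}\label{lem:isolation}
If the entries of $\xi$ are independent and uniform on $[0,\theta]$, then $\E_\xi\,\zeta(h,z)\le4Hnt/\theta$ for every MDP, every $(h,z)$, and every $t>0$.
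\end{lemma}

\begin{proof}
Fix an entry $(h',k,c)$ of the price vector with $h'>h$, and condition on all other entries. Let $F(y)$ be the value of $[r_h+P_hV^\xi_{h+1}](z)$ when this entry equals $y\in\R$. Then $F$ is nondecreasing and $1$-Lipschitz.

Consider the trajectory of $\pi^\xi$ from $z$. Let $o(y)$ be the probability that its action at step $h'$ has $a_k=c$. Let $\zeta'(y)$ be the probability that this action has $a_k\ne c$ while some $t$-good action has $a_k=c$.

Modify $\pi^\xi$ to take such a $t$-good action in the latter case. At price $y$ the modified policy loses at most $t\zeta'(y)$, and it collects this price with probability $o(y)+\zeta'(y)$. Evaluating the modified policy at $y+2t$ and the original policy at $y-2t$ gives
\[
F(y+2t)\ge F(y)+2t\,o(y)+t\,\zeta'(y),\qquad F(y-2t)\ge F(y)-2t\,o(y).
\]
Let $J(y)=F(y+2t)-F(y)\in[0,2t]$. Adding the two inequalities yields $t\zeta'(y)\le J(y)-J(y-2t)$. Therefore
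\[
t\int_0^\theta\zeta'(y)\,dy\le\int_{\theta-2t}^\theta J(y)\,dy-\int_{-2t}^0J(y)\,dy\le4t^2 ,
\]
and $\E\zeta'\le4t/\theta$. At a tied state, some $t$-good action differs from the action of $\pi^\xi$ in some coordinate. So $\zeta(h,z)$ is at most the sum of $\zeta'$ over the at most $Hn$ entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
In each run, use \eqref{eq:par} with confidence parameter $1/4$. Draw the prices uniformly from $[0,\theta]$, where
\[
\theta=\rho\wedge\frac{\eps}{4pH^2},\qquad t=\frac{\theta}{192KH^3m^2n^2},\qquad\eta=\frac t{4K}.
\]
The target in round $h$ is $T_h=r_h+P_hV^\xi_{h+1}$, which is regular and independent of the anchors. By Lemma~\ref{lem:isolation}, Markov's inequality and a union bound, $\zeta(h,z)\le1/(4KH)$ for all $h$ and all $z\in\Omega_h$, except with probability
\[
Hm^2n\cdot4KH\cdot4Hnt/\theta=1/12 .
\]
The anchor event and the Monte Carlo event each fail with probability at most $1/12$. Assume that all three events hold.

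We show by backward induction that $\|\bar Q_h-T_h\|_\infty\le t/2$. This implies that $\hat\pi_h$ takes a $t$-good action in every state. Suppose that the claim holds after step $h$, and start a rollout from $z\in\Omega_h$. The policy $\hat\pi$ agrees with $\pi^\xi$ until it meets a tied state, and from then on it loses at most $Ht$. So the mean of $\hat Q_h(z)$ is within $Ht\,\zeta(h,z)\le t/(4K)$ of $T_h(z)$. Thus $|\hat Q_h-T_h|\le t/(2K)$ on $\Omega_h$, and Lemma~\ref{lem:amp} completes the induction.

Since $\|T_h-Q^*_h\|_\infty\le pH\theta\le\eps/(4H)$, each run returns an $\eps/(2H)$-optimal $\bar Q$ with probability at least $3/4$. By Hoeffding's inequality, a majority of $O(\log(2/\delta))$ runs do so with probability at least $1-\delta$. The median is then $\eps/(2H)$-optimal, and its greedy policy loses at most $\eps/H$ per step. The sample count follows from \eqref{eq:count} and $p\le n$.
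\end{proof}

\section{Inductive Arguments for Theorems~\ref{thm:classical} and~\ref{thm:cover}}\label{app:cover}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
We use the anchor and Monte Carlo events of Appendix~\ref{app:smooth}. The sample counts follow from \eqref{eq:count}.

(a) If $\hat\pi$ is optimal after step $h$, then $b_h=0$. Lemma~\ref{lem:amp} gives $\|\bar Q_h-Q^*_h\|_\infty\le\Delta_{\min}/3$. Each greedy action loses less than $\Delta_{\min}$, and is therefore optimal.

(b) Suppose that $\ell_{h'}\le(H-h'+1)\eps/H$ for all $h'>h$. The policy that acts optimally through step $h$ and then follows $\hat\pi$ is $\eps$-optimal. Hence $Q^{\hat\pi}_h$ is regular. It is also independent of the anchors of round $h$, so we take it as the target. Lemma~\ref{lem:amp} gives $\|\bar Q_h-Q^{\hat\pi}_h\|_\infty\le\eps/(2H)$. Therefore
\[
V^{\hat\pi}_h(s)\ge\max_aQ^{\hat\pi}_h(s,a)-\eps/H\ge V^*_h(s)-\|\ell_{h+1}\|_\infty-\eps/H ,
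\]
which continues the induction. Also, $\|\bar Q_h-Q^*_h\|_\infty\le\eps/(2H)+\|\ell_{h+1}\|_\infty\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $\alpha=d$, so that $K=4pd^2$ does not depend on $m$. Set
\[
t=\eps\wedge\frac{\delta\sigma}{24KCH^2},\qquad m=\Big\lceil\frac{144KCH^3pd|A|}{\delta t}\Big\rceil,\qquad\eta=\frac t{4K},
\]
and take $\iota$ and $N$ from \eqref{eq:par}. Let $U_h$ be the set of states $s$ for which the points of round $h$ fail to be $d$-anchors for $Q^*_h$ at some $(s,a)$. Let $W_h$ be the set of states with $|g_h(s,a)|\le t$ for some $a$. Lemma~\ref{lem:anchor}(b) gives $\E\,\nu(U_h)\le2pd|A|/m$, and Assumption~\ref{asm:smooth} gives $\E\,\nu(W_h)\le t/\sigma$. By Markov's inequality, with probability at least $1-2\delta/3$,
\[
3H\,\nu(U_h)\le\frac t{8KCH}\qquad\text{and}\qquad t\,\nu(W_h)\le\frac t{8KCH}\qquad\text{for all }h .
\]
Assume this and the Monte Carlo event. We show by backward induction that
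\[
\E_{s\sim\nu}\,\Delta_h(s,\hat\pi_h(s))\le\frac t{4KCH}.
\]
Suppose that this holds after step $h$. The bias $b_h(x)$ is the expected sum of the later losses along a rollout from $x$. The state at each later step has law at most $C\nu$, so $b_h\le t/(4K)$ everywhere. By Lemma~\ref{lem:amp}, $|\bar Q_h(s,a)-Q^*_h(s,a)|\le t/2$ for all $s\notin U_h$ and all $a$. At such states the greedy action loses at most $t$, and it loses nothing if also $s\notin W_h$. On $U_h$ it loses at most $3H$. This completes the induction.

Finally, $b_h\le t/(4K)\le\eps$, and \eqref{eq:rec} gives $\E_\nu\ell_h\le t/(2K)\le\eps$. All parameters are polynomially bounded, and hence so are the sample size and the running time.
\end{proof}

\section{Additional Theorems for Reference}\label{app:ref}

\begin{theorem}[Hoeffding's Inequality]
The average of $N$ independent random variables, each lying in an interval of length $B$, differs from its mean by more than $t$ with probability at most $2e^{-2Nt^2/B^2}$.
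\end{theorem}

\begin{theorem}[Matrix Chernoff Bound \cite{tropp}]
Let $Y_1,\dots,Y_m$ be independent positive semidefinite $r$-by-$r$ matrices with $\E Y_i=I$ and $\|Y_i\|_{op}\le B$. Then $\sum_iY_i\succeq(m/2)I$ with probability at least $1-re^{-m/(8B)}$.
\end{theorem}

\begin{proposition}[Barycentric Spanners \cite{awerbuch}]
Every finite family of vectors spanning a space of dimension $r$ contains $r$ vectors such that each member of the family is a linear combination of them with coefficients in $[-1,1]$.
\end{proposition}

\end{document}
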